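\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Lat}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spl}{sp}

\title{\bf A Constant Number of Recommendations per Secret Bit:\\ Reconstruction Attacks on the Rank-$k$ Model of\\ Quantum and Quantum-Inspired Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ying and Guan model the quantum and quantum-inspired recommendation algorithms as $\ell_2$-sampling from an exact rank-$k$ truncation, and argue that this sampling alone gives differential privacy (DP). We show that in this model it offers almost no protection against an adversary who can set and revise the ratings of enough fake accounts. Let the honest database be any binary matrix with $n$ items and at most $B\ge1$ ratings per item on average, and let $2\le k\le n^{1/4}$. With $O(k^2B+\log n)$ accounts, and seeing only its own recommendations, the adversary identifies the item co-occurrence matrix, up to a multiple of the identity, among any family $\F$ of candidates in $O(\log|\F|)$ queries. This is optimal up to a factor $O(\log n)$ for every family. A polynomial-time version needs no side information and makes $O(n^2\log(nB))$ queries. For sufficiently sparse random subsamples with $O(n)$ users, $O(k^2+\log n)$ accounts and $O(\log n)$ queries per rating recover all rows up to their order. These attacks create a near-tie at the cutoff. For fixed $k$ and at most $B$ ratings on each item, a slower attack with polynomially many queries succeeds while keeping $\sigma_{k+1}\le\sigma_k/2$.
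\end{abstract}

\section{Introduction}

The quantum recommendation algorithm of Kerenidis and Prakash~\cite{KP} and its classical counterpart by Tang~\cite{Tang} answer a request by drawing one item from a row of a truncated singular value decomposition (SVD). Li, Ying and Guan~\cite{LYG} proposed that this draw is already a privacy mechanism. Their main theorem asserts $(\varepsilon,\delta)$-DP on low-rank incoherent $m\times n$ databases, with $\varepsilon=O(\sqrt{k/n})$ and $\delta=O(k^2/\min\{m,n\}^2)$. Their adversary may query adaptively, open accounts and submit ratings.

For $m\ge n$, composition of these parameters would protect a rating for about $n/k$ queries. One might hope for far more when the database is typical, the adversary has no side information, and it sees only its own recommendations. This leads to our question:
\begin{quote}
\emph{How many of its own recommendations must an adversary see before it knows what the other users have rated?}
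\end{quote}
Apart from tie-breaking, these recommendations depend on the honest database $T$ only through the co-occurrence matrix $T^\top T$, and they do not change when a multiple of the identity is added to it. We call $T^\top T$ modulo the identity the \emph{profile} of $T$. It records, for every two items, exactly how many users like both. We show that the whole profile can be extracted at a constant number of queries per bit.

\begin{theorem}[Main Result Preview, Informal]
Consider the exact rank-$k$ model of~\cite{LYG} with $2\le k\le n^{1/4}$. Let $T$ be any binary database with at most $Bn$ ones, where $B\ge1$. An adversary that controls $O(k^2B+\log n)$ accounts, and knows that the profile of $T$ lies in a finite set $\F$, finds it with probability $0.99$ from $O(\log|\F|)$ recommendations to these accounts.
\end{theorem}

Given the rest of the database, one unknown rating therefore costs $O(1)$ queries, and one unknown user with $d$ ratings costs $O(d\log n)$. The theorem holds for every honest database, so no assumption of low rank, incoherence or randomness on the honest data can prevent the attack.

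\paragraph{Technical challenge and our technique.}
It is well known that the truncated SVD is ill-conditioned when $\sigma_k\approx\sigma_{k+1}$; see~\cite{BV}. The difficulty is to produce such a tie with binary ratings in a database that one does not know, and to read useful information from it. Our adversary keeps a \emph{guess} of the profile. It tunes its ratings offline so that two random directions would tie for the $k$-th place if the guess were right. On the real server, the error of the guess breaks the tie. We prove that one recommendation then yields a random matrix whose expected component along this error is at least a constant, however large or small the error is, down to a fraction of one rating. Reconstruction becomes a noisy search problem.

\paragraph{Comparison to earlier guarantees and attacks.}
A counterexample to DP needs only one bad pair of databases. We show that \emph{every} neighbouring pair becomes bad after fake rows are added, and that an uninformed adversary can exploit this. The fake-account attack of Calandrino et al.~\cite{Cal} concerns nearest-neighbour recommenders and starts from part of a victim's history. We know of no earlier attack that provably recovers the co-occurrence matrix through a low-rank recommender.

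Our contributions are the following.
\begin{enumerate}
\item \textbf{Reconstruction at a nearly optimal rate.} In the exact model we prove the bound above and a polynomial-time version (Theorem~\ref{thm:main}). For sparse random subsamples we recover the rows themselves (Corollary~\ref{cor:rows}). The number of queries is optimal up to logarithmic factors, and the linear dependence of the number of accounts on $B$ is necessary (Section~\ref{sec:opt}).
\item \textbf{A constant lower bound on $\varepsilon+\delta$.} It holds on matrices of logarithmic rank whose top $k$ singular vectors are incoherent (Corollary~\ref{cor:dp}). Thus Theorem~5 of~\cite{LYG} is false without a spectral gap hypothesis.
\item \textbf{Reconstruction in spite of a gap.} For fixed $k$, a server that insists on $\sigma_{k+1}\le\sigma_k/2$ still gives up the profile, to $O(B)$ accounts and polynomially many queries, if no item has more than $B$ ratings (Theorem~\ref{thm:gap}).
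\end{enumerate}

\paragraph{Organization of the paper.}
Sections~\ref{sec:pre}--\ref{sec:threat} fix the notation, the algorithms and the adversary. Section~\ref{sec:pert} builds and analyses a single query. Section~\ref{sec:main} gives the attacks, and Section~\ref{sec:opt} their optimality and limitations. Section~\ref{sec:rel} discusses related work. Three proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Linear Algebra}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Eigenvalues $\lambda_i$ are in decreasing order. For a symmetric $n\times n$ matrix $\Gamma$, put $\Gamma^\circ=\Gamma-\frac{\tr\Gamma}{n}I$, and let
\[
\Lat=\{\Gamma^\circ:\Gamma\text{ symmetric with integer entries}\}.
\]
Each element of $\Lat$ has a representative $\Gamma$ with $|\tr\Gamma|\le n/2$. Since $|z-a|\ge|z|/2$ for integers $z$ and $|a|\le1/2$, this representative satisfies
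\begin{equation}\label{eq:lat}
\|\Gamma^\circ\|_F\ge\|\Gamma\|_F/2 .
\end{equation}
Hence distinct points of $\Lat$ are at distance at least $1/2$. A point of $\Lat$ can be computed from any symmetric $A$ within distance $1/4$ of it, by rounding the off-diagonal entries and the differences $A_{jj}-A_{11}$.

We use the Davis--Kahan theorem~\cite{DK} in this form: if $H,E$ are symmetric, $\lambda_r(H)-\lambda_{r+1}(H)\ge\Delta$ and $\|E\|\le\Delta/4$, then the projectors onto the top $r$ eigenvectors of $H$ and $H+E$ differ by $O(\|E\|/\Delta)$.

The \emph{splitting} of a symmetric $2\times2$ matrix is $\spl(S)=(S_{11}-S_{22},\,2S_{12})$. Its length is the eigenvalue gap of $S$. If $(\cos\phi,\sin\phi)$ is a top eigenvector, then
\begin{equation}\label{eq:sp}
\spl(S)=\|\spl(S)\|\,(\cos2\phi,\sin2\phi).
\end{equation}

\subsection{Random Signs}
Match the $n$ items into pairs uniformly at random, leaving one single if $n$ is odd. Let $f\in\{\pm1\}^n$ take opposite values on each pair, with an independent fair sign for each pair and for the single item. Let $x\in\{\pm1\}^n$ be uniform and independent of $f$, and put $x'_j=x_jf_j$. Then $x'$ is also uniform and independent of $f$, and $|x^\top x'|\le1$. The values $(x_j,x'_j)$ divide the items into four \emph{classes}.

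\begin{lemma}\label{lem:mom}
For every real $n\times n$ matrix $U$,
\[
\E(x^\top Ux')^2\ge\Big(1-\frac1{n-1}\Big)\|U\|_F^2-\frac{(\tr U)^2}{n-1}.
\]
For $q\ge2$, both $x^\top Ux'$ and $x^\top Ux-x'^\top Ux'$ have $L^q$ norm $O(q\|U\|_F)$.
\end{lemma}
\begin{proof}
We have $x^\top Ux'=\sum_jU_{jj}f_j+\sum_{j<l}(U_{jl}f_l+U_{lj}f_j)x_jx_l$. For $j\ne l$, $\E f_jf_l=-\beta$ with $0\le\beta\le1/(n-1)$. So the second moment equals
\[
(1+\beta)\sum_jU_{jj}^2-\beta(\tr U)^2+\sum_{j<l}\big(U_{jl}^2+U_{lj}^2-2\beta U_{jl}U_{lj}\big),
\]
which gives the first claim. A polynomial $p$ of degree at most two in independent fair signs satisfies $\|p\|_{L^q}\le(q-1)\|p\|_{L^2}$~\cite[Theorem 9.21]{OD}. Apply this to the diagonal sum given the matching. Given $f$, apply it to the off-diagonal sum and to $x^\top Ux-x'^\top Ux'=\sum_{j\ne l}U_{jl}(1-f_jf_l)x_jx_l$.
\end{proof}

\subsection{Differential Privacy}
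Two binary matrices are \emph{neighbours} if they differ in one entry. A mechanism is $(\varepsilon,\delta)$-DP if its output laws $\pi,\pi'$ on neighbours satisfy $\pi(S)\le e^\varepsilon\pi'(S)+\delta$ for all events $S$. This implies $d_{TV}(\pi,\pi')\le\varepsilon+\delta$. The \emph{affinity} of two laws is $\sum_j\sqrt{\pi_j\pi'_j}$. If $\pi_j=z_j^2$ and $\pi'_j=z_j'^2$ for unit vectors $z,z'$, the affinity is at least $1-\|z-z'\|^2/2$, with equality when both vectors are nonnegative.

\section{Quantum and Quantum-Inspired Recommendation Algorithms}

Definition~4 of~\cite{LYG} gives both algorithms the same idealized output law. We restate it in terms of the Gram matrix.

\begin{definition}[Exact rank-$k$ model]\label{def:model}
The server stores a binary matrix $W$ with $n$ columns. Let $\Pi$ project onto the top $k$ eigenvectors of $W^\top W$, with ties broken by any rule. A user with row $y$ has predicted row $\Pi y$, and receives item $J=j$ with probability $(\Pi y)_j^2/\|\Pi y\|^2$. If $\Pi y=0$, the server returns a failure symbol.
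\end{definition}

\section{Threat Model}\label{sec:threat}

\paragraph{Database.}
The honest users hold a fixed $T\in\{0,1\}^{m\times n}$ with profile $M=(T^\top T)^\circ\in\Lat$. The adversary knows a number $B$ such that $M$ lies in
\[
\Ball=\{A\text{ symmetric}:\ \tr A=0,\ \|A\|_F\le Bn\}.
\]
Since $\|M\|_F\le\|T^\top T\|_F\le\tr T^\top T$, any bound on the average number of ones per column will do. In particular $B=m$ is always valid. Throughout, $n$ is sufficiently large, $2\le k\le n^{1/4}$ and $1\le B\le2^n$.

\paragraph{Adversary.}
The adversary owns some accounts, whose rows form a binary matrix $Y$. The server stores $W=\binom TY$ and keeps $k$ fixed. In one \emph{query}, the adversary sets $Y$ and requests one recommendation for a row of $Y$. This follows the account-creating adversary of~\cite[Section 4]{LYG}. We make explicit that it may revise its ratings, and we never let it query an honest user. Note that $\Pi$ projects onto the top $k$ eigenvectors of $M+Y^\top Y$.

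\section{Perturbation Methods Near a Tie}\label{sec:pert}

The construction uses three absolute constants, chosen in this order: a large $K$, a small $s$ with $1/s$ an integer, and a small $\theta$. In this section and Appendix~\ref{app:tune}, $O(\cdot)$ hides constants independent of all three, while $O_*(\cdot)$ may depend on them. The notation $o(\cdot)$ refers to $n\to\infty$ with the three fixed, uniformly in everything else. Let $b$ be the least multiple of $1/s$ with $b\ge B/\theta$, and put $\Lambda=bn$. Every matrix in $\Ball$ has Frobenius norm at most $\theta\Lambda$.

\subsection{Two Isolated Levels}
Call a symmetric $H$ \emph{regular} if its top $k-1$ eigenvalues lie in $[1.9\Lambda,6.1\Lambda]$, the next two lie in $[0.9\Lambda,1.1\Lambda]$, and the rest lie in $[-0.1\Lambda,0.1\Lambda]$. A \emph{frame} of $H$ is an $n\times2$ matrix whose orthonormal columns span the eigenvectors of $\lambda_k$ and $\lambda_{k+1}$. The next lemma is a standard estimate of degenerate perturbation theory.

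\begin{lemma}\label{lem:two}
Let $H$ be regular, let $Q\in\mathbb R^{n\times2}$ have orthonormal columns, and let $\|S-\Lambda I\|\le\Lambda/10$. If $\rho=\|HQ-QS\|\le\Lambda/10$, then $H$ has a frame $\Psi$ with
\[
\|\Psi-Q\|=O(\rho/\Lambda),\qquad \|\Psi^\top H\Psi-Q^\top HQ\|=O(\rho^2/\Lambda).
\]
\end{lemma}
\begin{proof}
Let $E$ be the component of $Q$ orthogonal to the two eigenvectors. The same component of $HQ-QS$ is $(H-\Lambda I)E-E(S-\Lambda I)$, so $0.8\Lambda\|E\|\le\rho$. Write $Q-E=\Psi R$ with $R=(I-E^\top E)^{1/2}$. Then $\Psi$ is a frame, $\|R-I\|\le\|E\|^2$, and $Q^\top HQ=R\Psi^\top H\Psi R+E^\top HE$.
\end{proof}

\subsection{Steering a Guess to a Tie}
Fix a guess $A\in\Ball$ and draw $x,x'$. The adversary submits three kinds of rows.

\paragraph{Fillers.}
Split the items into fixed blocks $I_1,\dots,I_{k-1}$ whose sizes differ by at most one. Submit $3b(k-1)$ copies of each indicator $\one_{I_i}$. These rows will occupy the first $k-1$ places of the spectrum.

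\paragraph{Competitors.}
The \emph{pair} of a sign vector $\xi$ consists of the binary rows $(\one\pm\xi)/2$. It contributes $(\one\one^\top+\xi\xi^\top)/2$ to $Y^\top Y$. Choose one uniformly random item from each of the classes $(+,+)$, $(+,-)$ and $(-,+)$, and call these three items \emph{light}. Let $x_V$ be $x$ with all other coordinates set to zero. Submit $(1+s)b$ pairs of $x$ and $(1-s)b$ pairs of $x-2x_V$, and do the same for $x'$.

Put $X_0=[x,x']/\sqrt n$, and let $X$ be $X_0$ with its three light rows multiplied by $s$. Expanding shows that the rows so far have Gram matrix
\[
H_0=F+\Lambda XX^\top+b(1-s^2)(x_Vx_V^\top+x'_Vx_V'^\top),\qquad
F=2b\,\one\one^\top+3b(k-1)\sum_i\one_{I_i}\one_{I_i}^\top .
\]
The last term of $H_0$ has norm at most $6\Lambda/n$, and $\|X-X_0\|\le\sqrt{6/n}$. Rating a light item has only $s^2$ times the usual effect on the tie. This will let us tune more finely than one honest rating.

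The matrix $F$ is deterministic. Its range is the space of vectors constant on blocks, with projector $P_0$, and its nonzero eigenvalues lie in $[2\Lambda,6\Lambda]$. Define
\[
G=\Lambda(\Lambda I-F)^{-1},\qquad \zeta(U)=n\spl(X_0^\top GUGX_0)\quad\text{for symmetric }U.
\]
On the range of $F$ the eigenvalues of $G$ lie in $[-1,-1/5]$, and on its orthogonal complement $G$ is the identity. The adversary abandons the draw unless the following hold:
\begin{enumerate}
\item[(C1)] every class has at least $n/5$ items;
\item[(C2)] $\|P_0X_0\|_F\le K\sqrt{k/n}$;
\item[(C3)] $\|AGX_0\|_F\le K\|A\|_F/\sqrt n$ and $\|\zeta(A)\|\le K\|A\|_F$.
\end{enumerate}
For fixed $U$ we have $\E\|UX_0\|_F^2=2\|U\|_F^2/n$. By this, Lemma~\ref{lem:mom} and Chebyshev's inequality, the draw is abandoned with probability $O(K^{-2})+o(1)$.

\paragraph{Tuners.}
The remaining rows close the gap at the cutoff, as computed from the guess.

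\begin{lemma}[Tuning]\label{lem:tune}
Under (C1)--(C3), one can compute $O_*(b+\log n)$ further binary rows, in polynomial time and without queries, so that the complete matrix $Y$ has these properties.
\begin{enumerate}
\item[(a)] $\|Y^\top Y-F-\Lambda P_1\|=o(\Lambda)$ for a rank-two orthogonal projector $P_1$ with $P_0P_1=0$.
\item[(b)] $\hat H=A+Y^\top Y$ is regular, $\lambda_k(\hat H)-\lambda_{k+1}(\hat H)<8s^2/n$, and $\hat H$ has a frame $\hat\Psi$ with $\|\hat\Psi-GX\|=O(K\theta/\sqrt n)$.
\end{enumerate}
\end{lemma}

The proof repeatedly adds weight along the lower of the two levels, which shrinks the gap geometrically. It appears in Appendix~\ref{app:tune}. In total $Y$ has $O_*(k^2B+\log n)$ rows.

\subsection{One Recommendation Points Towards the Profile}
The adversary requests an item $J$ for its row $y=(\one+x)/2$, and forms
\[
Z=x'_J\,\big(G(xx'^\top+x'x^\top)G\big)^\circ .
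\]
For an abandoned draw it sets $Z=0$. We call this procedure a \emph{probe at $A$}. Clearly $\|Z\|_F\le2n$. If a query is made, then $\langle Z,U\rangle=x'_J\,\zeta_2(U)$ for traceless symmetric $U$.

\begin{theorem}\label{thm:probe}
There are absolute constants $0<c\le1\le C$ such that the following hold for all $A,M\in\Ball$.
\begin{enumerate}
\item[(i)] Let $U$ be traceless and symmetric with $\|U\|_F\le1$, and let $z=\langle Z,U\rangle$. Then $\E|z|\le C$, and $\E e^{\alpha z}\le1+\alpha\E z+C\alpha^2$ for $|\alpha|\le1/C$.
\item[(ii)] If $D=M-A$ has $\|D\|_F\ge1/4$, then $\E\langle Z,D\rangle\ge c\|D\|_F$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mom}, $|z|\le|\zeta_2(U)|$ has $L^q$ norm $O(q)$. Expanding the exponential gives (i). For (ii), write $\zeta=\zeta(D)$.

\emph{A good event.} Let $\mathcal G$ be the event that (C1)--(C3) hold and
\begin{equation}\label{eq:good}
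\|DGX_0\|_F\le K\|D\|_F/\sqrt n,\qquad
\|X^\top GDGX-X_0^\top GDGX_0\|\le n^{-5/4}\|D\|_F .
\end{equation}
Let $P_V$ project onto the light coordinates. The last norm is at most
\[
2\sqrt{6/n}\,\|P_VGDGX_0\|_F+(6/n)\|P_VGDG\|_F .
\]
Given $x,x'$ satisfying (C1), each item is light with probability at most $5/n$. So this expression has expectation $O(n^{-3/2}\|D\|_F)$ on (C1). Markov's inequality gives $\Pr(\mathcal G^c)=O(K^{-2})+o(1)$. We work on $\mathcal G$ until the last step.

\emph{How the tie breaks.} The server's matrix $H=M+Y^\top Y=\hat H+D$ is regular by Lemma~\ref{lem:tune}(a). Both $\|DGX\|$ and $\|D\hat\Psi\|$ are $O(K\|D\|_F/\sqrt n)$, and $\|D\|_F\le2\theta\Lambda$. Apply Lemma~\ref{lem:two} with $Q=\hat\Psi$ and $S=\hat\Psi^\top\hat H\hat\Psi$. It gives a frame $\Psi$ of $H$ with $\|\Psi-X_0\|=o(1)$ and
\begin{align*}
\Psi^\top H\Psi&=S+\hat\Psi^\top D\hat\Psi+O(K^2\theta\|D\|_F/n)\\
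&=S+X^\top GDGX+O(K^2\theta\|D\|_F/n).
\end{align*}
The second line uses Lemma~\ref{lem:tune}(b). Put $\tilde\zeta=n\spl(\Psi^\top H\Psi)$. We have $n\|\spl(S)\|<8s^2\le32s^2\|D\|_F$, so \eqref{eq:good} gives
\begin{equation}\label{eq:close}
\|\tilde\zeta-\zeta\|=O(s^2+K^2\theta)\|D\|_F .
\end{equation}

\emph{What the recommendation shows.} The server's $k$-th eigenvector is $\psi=\Psi(\cos\phi,\sin\phi)^\top$, where $\tilde\zeta=\|\tilde\zeta\|(\cos2\phi,\sin2\phi)$ by \eqref{eq:sp}. This also holds in an exact tie. By Lemma~\ref{lem:tune}(a) and Davis--Kahan, $\Pi=P_0+\psi\psi^\top+O(\theta)$. Using (C2),
\begin{equation}\label{eq:row}
\Pi y=\tfrac12\big(\one+\cos^2\!\phi\;x+\cos\phi\sin\phi\;x'\big)+O(\theta\sqrt n),
\end{equation}
with the error measured in Euclidean norm. The coordinate averages of $x$, $x'$ and $f$ are $o(1)$. Squaring the coordinates of \eqref{eq:row} therefore gives, conditionally on the draw,
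\[
\E_J\,x'_J=\frac{\sin2\phi}{1+\cos^2\phi}+O(\theta).
\]
Let $h(v)=v_2^2/\|v\|$ on $\mathbb R^2$, with $h(0)=0$. This function is nonnegative and $2$-Lipschitz, and $\tilde\zeta_2\sin2\phi=h(\tilde\zeta)$. By \eqref{eq:close},
\[
\E_J\langle Z,D\rangle=\zeta_2\,\E_Jx'_J\ge\tfrac12h(\zeta)-O(s^2+K^2\theta)\|D\|_F-O(\theta)\|\zeta\| .
\]

\emph{Averaging.} We have $\|GDG\|_F\ge\|D\|_F/25$. Since $\tr D=0$, also $|\tr GDG|=|\langle D,G^2-I\rangle|\le\sqrt k\,\|D\|_F$. Lemma~\ref{lem:mom} gives $\E\zeta_2^2=\Omega(\|D\|_F^2)$ and $\E\|\zeta\|^3=O(\|D\|_F^3)$. By Cauchy--Schwarz,
\[
\E h(\zeta)\ge(\E\zeta_2^2)^2/\E\|\zeta\|^3\ge c_0\|D\|_F,
\]
where $c_0>0$ does not depend on $K,s,\theta$. Both $h(\zeta)$ and $|\langle Z,D\rangle|$ are at most $\|\zeta\|$, and $\E[\|\zeta\|1_{\mathcal G^c}]=O(\|D\|_F/K)$. Hence
\[
\E\langle Z,D\rangle\ge\big(c_0/2-O(1/K+s^2+K^2\theta)\big)\|D\|_F .
\]
Choosing $K$, then $s$, then $\theta$ proves (ii).
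\end{proof}

\section{Reconstruction Attacks on the Algorithms}\label{sec:main}

\subsection{Main Result}

\begin{theorem}[Main Result]\label{thm:main}
In the model of Definition~\ref{def:model} and Section~\ref{sec:threat}, an adversary with $O(k^2B+\log n)$ accounts outputs $M$ with probability at least $0.99$, using either
\begin{enumerate}
\item $O(\log|\F|)$ queries, if it is given a set $\F\subseteq\Lat\cap\Ball$ containing $M$; or
\item $O(n^2\log(nB))$ queries and time polynomial in $n$ and $B$, with no side information.
\end{enumerate}
\end{theorem}

Running time is counted in real arithmetic, with eigendecomposition as a polynomial-time primitive.

\begin{proof}
Put $\alpha=c/(4C)$. Call a probe at $A$ \emph{near} if $\|M-A\|_F<1/4$, and \emph{far} otherwise. For a far probe, Theorem~\ref{thm:probe} gives
\begin{equation}\label{eq:mgf}
\E e^{-\alpha z}\le e^{-3c\alpha/4},\qquad z=\langle Z,M-A\rangle/\|M-A\|_F .
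\end{equation}
All probes use fresh randomness, so these bounds hold conditionally on the past.

\emph{Selecting from a list.} To compare distinct $M_1,M_2\in\Lat\cap\Ball$, probe $r$ times at their midpoint. Keep $M_1$ if $\sum\langle Z,M_1-M_2\rangle>0$, and keep $M_2$ otherwise. If one of them is $M$, all these probes are far, so $M$ loses with probability at most $e^{-3c\alpha r/4}$. Given a list of $\ell$ candidates containing $M$, run a knockout tournament with $r$ a large constant times $i$ in round $i$. It finds $M$ with probability $0.995$ and uses $O(\ell)$ queries.

\emph{Part 1.} Give each $M'\in\F$ weight $w(M')=1$. In each of $L$ rounds, let $A$ minimize $\sum w(M')\|M'-A\|_F$. This point lies in the convex hull of $\F$, hence in $\Ball$. Optimality gives traceless symmetric matrices $U_{M'}$ of Frobenius norm at most one with
\[
\sum_{M'}w(M')U_{M'}=0,\qquad U_{M'}=\frac{M'-A}{\|M'-A\|_F}\quad\text{if }M'\ne A .
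\]
Probe at $A$ and multiply each $w(M')$ by $\exp(\alpha\langle Z,U_{M'}\rangle)$.

In the total weight, the linear terms of Theorem~\ref{thm:probe}(i) cancel. Its expectation therefore grows by a factor at most $e^{c\alpha/4}$ per round. The expectation of $1/w(M)$ is multiplied by at most $e^{-3c\alpha/4}$ in a far round, and by at most $e^{2C\alpha}$ in a near round. Let $L_1$ be the number of near rounds. Apply Markov's inequality to the two resulting supermartingales. With probability $0.995$, at the end
\[
\tfrac34c\alpha(L-L_1)-2C\alpha L_1-\ln400\le\ln w(M)\le\ln(400|\F|)+\tfrac14c\alpha L .
\]
For $L=\lceil\frac4{c\alpha}\ln(400^2|\F|)\rceil$ this forces $L_1\ge cL/(12C)$. Each guess is at distance less than $1/4$ from at most one candidate. So at most $12C/c$ candidates are that close to the guess in $cL/(12C)$ or more rounds, and $M$ is one of them. Select from this list.

\emph{Part 2.} Put $\beta=c/(16n^2)$ and start at $A=0$. Run a stage for each $R=Bn,Bn/2,Bn/4,\dots$ with $R\ge1/4$. A stage has $\lceil4/(c\beta)\rceil$ rounds. Each round probes at $A$ and replaces $A$ by the projection of $A+\beta RZ$ onto $\Ball$. There are $L=O(n^2\log(nB))=O(n^3)$ rounds in all.

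Let $r_t=\|M-A\|_F$ at round $t$, and let $z_t$ be as in \eqref{eq:mgf}. Then $r_{t+1}^2\le r_t^2-2\beta Rr_tz_t+4\beta^2R^2n^2$. Hence
\[
r_{t+1}\le r_t-\beta R(z_t-c/2)\qquad\text{whenever }r_t\ge R/4 .
\]
By \eqref{eq:mgf}, with probability at least $1-L^2e^{-\alpha n}$, every interval of consecutive far rounds has $\sum(z_t-3c/4)\ge-n$. Assume this event, and suppose that all rounds are far.

Consider a stage that starts with $r_t\le R$. If $r_t\ge R/4$ in all its rounds, it ends at distance at most $\beta Rn$. Otherwise, counting from its last round with $r_t<R/4$, it ends at distance at most $R/4+3\beta Rn$. Both bounds are at most $R/2$. By induction the final guess is at distance less than $1/4$ from $M$.

So in every case some guess is that close to $M$. Round all $L+1$ guesses to $\Lat$, discard those outside $\Ball$, and select from the resulting list.
\end{proof}

\subsection{Consequences}

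\begin{corollary}[Privacy fails above every database]\label{cor:dp}
There is an absolute $c_1>0$ such that the following holds. For any neighbours $T,T'$ with profiles in $\Ball$, there is one matrix $Y$ with $O(k^2B+\log n)$ rows, and a row of $Y$, whose recommendation laws on $\binom TY$ and $\binom{T'}Y$ are at total variation distance at least $c_1$. Any $(\varepsilon,\delta)$-DP guarantee covering this pair has $\varepsilon+\delta\ge c_1$.

If $B=m\ge\log n$, then in both stored matrices the top $k$ singular vectors are $O(k^2)$-incoherent, and the queried predicted row has norm at least $\sqrt n/3$. Moreover $Y$ has rank at most $k+O(\log(mn))$.
\end{corollary}

Here a unit vector in $\mathbb R^a$ is $\mu$-incoherent if its entries are at most $\sqrt{\mu/a}$ in absolute value, as in~\cite{LYG}.

\begin{proof}
The two profiles $M,M'$ differ, since exactly one diagonal entry of $T^\top T$ changes. Probe at their midpoint, and let $U=(M-M')/\|M-M'\|_F$. The law of the draw is the same for both databases, while $\E\langle Z,U\rangle$ is at least $c$ for $T$ and at most $-c$ for $T'$. The difference is at most $2\,\E|\zeta_2(U)|=O(1)$ times the largest total variation distance over the draws. This proves the first claim.

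A binary $m'\times n$ matrix has $\|u_i\|_\infty\le\sqrt n/\sigma_i$ and $\|v_i\|_\infty\le\sqrt{m'}/\sigma_i$. Here $m'=O(k^2m)$ and $\sigma_k^2\ge0.9\Lambda\ge mn$, which gives incoherence. The row norm is at least that of the projection of $y$ onto the top $k-1$ eigenvectors, which is $(1/2-O(\theta))\sqrt n$. Finally, $Y$ has $k+O(\log(mn))$ distinct rows, by Appendix~\ref{app:tune}.
\end{proof}

In~\cite{KP,LYG} the stored ratings are a subsample of a true preference matrix. When the subsample is sparse, the profile determines the rows.

\begin{corollary}[Recovering all rows]\label{cor:rows}
Fix $0<\gamma<1/2$. Let $P\in\{0,1\}^{m\times n}$ have $m\le n/\gamma$ and at least $\gamma n$ ones in each row. Obtain $T$ by keeping each one independently with probability $d/n$, where $\log^2n\le d\le n^{1/2-\gamma}$. For large $n$, an adversary with $O(k^2+\log n)$ accounts and no knowledge of $P$ recovers $T$, up to the order of its rows, with probability $0.98$. It uses $O(md\log n)$ queries, or $O(n^2\log n)$ queries and polynomial time.
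\end{corollary}

The proof is in Appendix~\ref{app:rows}. A natural defence against these attacks is to answer only when the stored matrix has a large gap at the cutoff. The next theorem, proved in Appendix~\ref{app:gap}, shows that this costs the adversary only polynomially many queries.

\begin{theorem}[Reconstruction under a gap]\label{thm:gap}
Fix $k\ge2$, and suppose that every column of $T$ has at most $B$ ones. A non-adaptive, computationally unbounded adversary with $O(B)$ accounts finds $M$ with probability $1-o(1)$ from $L=O(B^2n^4\log n)$ queries. At every query the stored matrix has $\sigma_{k+1}\le\sigma_k/2$, and the queried predicted row has norm at least $\sqrt n/3$. The constants depend on $k$.
\end{theorem}

By coupling, this attack also succeeds against any implementation whose output on such inputs is within total variation distance $o(1/L)$ of Definition~\ref{def:model}.

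\subsection{Discussion}

\paragraph{Relation to the claimed guarantee.}
Take $k=2$, $m=n$ and $T$ of constant rank in Corollary~\ref{cor:dp}. The stored matrices have $\Theta(n)$ rows and rank $O(\log n)$. Their top $k$ singular vectors, which are the ones used in the proof in~\cite{LYG}, are $O(1)$-incoherent. Yet $\varepsilon+\delta\ge c_1$, whereas Theorem~5 of~\cite{LYG} asserts $\varepsilon+\delta=O(n^{-1/2})$. The step that fails is the expansion in their Theorem~4, whose error bound does not involve $\sigma_k-\sigma_{k+1}$. In our example a predicted row moves by $\Omega(\sqrt n)$.

\paragraph{Reading a gap into the model.}
The authors of~\cite{LYG} describe $k$ informally as chosen to separate signal from noise. If this is read as a gap hypothesis on the stored matrix, Corollary~\ref{cor:dp} falls outside it. But the hypothesis then restricts the adversary's ratings as well as the honest data, so the server must enforce it. Theorem~\ref{thm:gap} limits what enforcement can achieve.

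\section{Optimality and Comparison}\label{sec:opt}

\subsection{Lower Bounds for the Adversary}

\begin{proposition}[Queries]
For any finite family $\F$ of profiles of databases, an adversary that identifies each with probability at least $1/2$ needs $\log(|\F|/2)/\log(n+1)$ queries, however many accounts it has.
\end{proposition}
\begin{proof}
Once its coins are fixed, an adversary making $L$ queries has at most $(n+1)^L$ possible outputs. On a uniform member of $\F$ it succeeds with probability at most $(n+1)^L/|\F|$.
\end{proof}

Every graph on the items gives a profile with $B=1$: use one user per edge, and equalize the diagonal with single-rating users. So with up to $n^2$ users, the task in Theorem~\ref{thm:main}(2) needs $\Omega(n^2/\log n)$ queries.

\begin{proposition}[Accounts]\label{prop:acc}
Let $k\mid n$, $2k\mid m$ and $m\ge8k^2$. There is a rank-$k$ database $T$ with $\|M\|_F=\Theta(mn)$ such that an adversary with at most $m/(8k^2)$ accounts needs $\Omega(m^2/k^4)$ queries to distinguish $T$ from any given neighbour with probability $0.99$.
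\end{proposition}
\begin{proof}
Let half the users like everything. Split the other users and the items into $k$ equal groups, and let each user group like its own item group. Then $\lambda=\lambda_k(T^\top T)=mn/(2k^2)$ and $\|Y^\top Y\|\le\lambda/4$. So $H=T^\top T+Y^\top Y$ has a gap of at least $3\lambda/4$ at the cutoff. A neighbour changes $H$ by at most $\sqrt{2n}$ in norm, and hence changes $\Pi$ by $O(k^2/(m\sqrt n))$.

All entries of $H$ lie in $[m/2,m]$. Its top eigenvector is therefore positive, with entries at least $1/(2\sqrt n)$. Thus $\|\Pi y\|\ge\|y\|/(2\sqrt n)$ for every binary $y$, and for $y\ne0$ the normalized predicted row changes by $O(k^2/m)$. Each query has affinity $1-O(k^4/m^2)$, whatever the history. So $L$ adaptive queries have affinity $1-O(Lk^4/m^2)$, and distinguishing requires this to be bounded away from one.
\end{proof}

Table~\ref{tab} collects the results. On the database of Proposition~\ref{prop:acc}, for fixed $k$ and $m\ge\log n$, a constant factor in the number of accounts changes the cost of learning a rating from $\Omega(m^2)$ queries to $O(1)$.

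\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Secret & Accounts & Queries\\
\midrule
One rating, given the rest & $O(k^2B+\log n)$ & $O(1)$\\
One user with at most $d$ ratings, given the rest & $O(k^2B+\log n)$ & $O(d\log n)$\\
The profile, in polynomial time & $O(k^2B+\log n)$ & $O(n^2\log(nB))$\\
All rows, in the setting of Corollary~\ref{cor:rows} & $O(k^2+\log n)$ & $O(md\log n)$\\
The profile, in the setting of Theorem~\ref{thm:gap} & $O(B)$ & $O(B^2n^4\log n)$\\
\bottomrule
\end{tabular}
\caption{Cost of the attacks in the exact rank-$k$ model.}\label{tab}
\end{table}

\subsection{Limitations}

\paragraph{Sharp cutoff.}
The fast attacks need the server to resolve nearly equal singular values. The model of~\cite{LYG} does so, but the polylogarithmic-time algorithms of~\cite{KP,Tang} do not, and we do not claim these query bounds for them. Theorem~\ref{thm:gap} needs no fine resolution, but it needs a small error in the output law.

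\paragraph{Practical scope.}
Our constants are large, and we report no experiments. The fake rows are dense, change often and take over the top of the spectrum, so they would be easy to notice. The honest data must stay fixed during the attack, and recovered rows carry no user names.

\section{Related Works}\label{sec:rel}

\paragraph{Privacy from intrinsic randomness.}
The closest work is~\cite{LYG}. Angrisani, Doosti and Kashefi~\cite{ADK} study privacy amplification by quantum encodings and quantum-inspired sampling. Hu et al.~\cite{Hu} show that another proposed source of free privacy, the random projection in low-rank adaptation, is not DP without added noise. Private low-rank approximation with added noise and explicit gap dependence is developed in~\cite{HR,dN}. Our attacks do not affect those mechanisms.

\paragraph{Reconstruction and poisoning.}
Dinur and Nissim~\cite{DN} introduced reconstruction as a way to prove limits on privacy. Calandrino et al.~\cite{Cal} used fake accounts to extract ratings, and Tram\`er et al.~\cite{Tr} showed that poisoning can amplify leakage from trained models. Poisoning attacks on matrix factorization such as~\cite{LWSV} aim to change the recommendations rather than to learn the data.

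\paragraph{Search and perturbation tools.}
Querying a weighted median, updating multiplicatively and checking a short list follows the noisy search of Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS}. Knockout tournaments with growing repetition appear in Feige et al.~\cite{FRPU}. Centring one-bit measurements at the current estimate is the idea of Baraniuk et al.~\cite{Bar}. That a real symmetric matrix needs two tuned parameters to reach a tie goes back to von Neumann and Wigner~\cite{vNW}. The new ingredient here is Theorem~\ref{thm:probe}, which realizes such a measurement with binary ratings and one recommendation.

\section{Conclusion and Future Work}

In the exact rank-$k$ model with $2\le k\le n^{1/4}$, an adversary with $O(k^2B+\log n)$ accounts extracts the co-occurrence profile of any database at a constant number of recommendations per bit. Up to a logarithmic factor, no interface that returns a single item can leak faster.

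\paragraph{Future work.}
Three questions remain open. Can $O(\log|\F|)$ queries be achieved in polynomial time for sparse databases? What is the optimal number of queries under an enforced gap? Can the attack be carried out with accounts that resemble honest ones?

\section*{Ethical Considerations}
This work is theoretical and involves no live service or personal data. Its purpose is to keep sampling randomness from being relied on where it gives no protection.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:tune}}\label{app:tune}

\paragraph{An approximate frame.}
We have $X^\top X=I+O(1/n)$, and $\|(G-I)X\|_F\le2\|P_0X\|_F=O_*(\sqrt{k/n})$ by (C2). Since $G-I$ is supported on the range of $P_0$, both $X^\top GX$ and $X^\top G^2X$ equal $I+O_*(k/n)$. So $Q=GX(X^\top G^2X)^{-1/2}$ has orthonormal columns, and
\[
\|Q-GX\|=O_*(k/n)=o(n^{-1/2}).
\]
The columns of $(G-I)X$ are constant on blocks of size at least $n/(2k)$, so each of its rows has norm $O_*(k/n)$. Hence each row of $Q$ is within $o(n^{-1/2})$ of the same row of $X$, and has norm at most $2/\sqrt n$.

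The identity $(F-\Lambda I)G=-\Lambda I$ gives $(F+\Lambda XX^\top-\Lambda I)GX=\Lambda X(X^\top GX-I)$. Therefore
\begin{equation}\label{eq:res}
\|(H_0-\Lambda I)Q\|=O_*(k\Lambda/n)=o(\Lambda/\sqrt n).
\end{equation}
Also $\|H_0-F-\Lambda P_1\|=o(\Lambda)$, where $P_1$ projects onto the columns of $(I-P_0)X$. By (C3) and $\|Q-GX_0\|=O(1/\sqrt n)$,
\begin{equation}\label{eq:guess}
\|AQ\|=O(K\theta\Lambda/\sqrt n),\qquad\|\spl(Q^\top AQ)\|=O_*(\Lambda/n).
\end{equation}

\paragraph{An invariant.}
Let $|w|$ be the number of ones in a row $w$. The \emph{load} of a collection of tuners is $\sum|w|^{3/2}$, counted with multiplicity. Suppose that the load is $o(\Lambda)$. Then $\|\sum ww^\top\|=o(\Lambda)$, so (a) holds and $\hat H=A+H_0+\sum ww^\top$ is regular. Moreover $\|ww^\top Q\|\le2|w|^{3/2}/\sqrt n$. With \eqref{eq:res} and \eqref{eq:guess}, this gives $\|(\hat H-\Lambda I)Q\|=O(K\theta\Lambda/\sqrt n)$. Lemma~\ref{lem:two} with $S=\Lambda I$ yields a frame with
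\begin{equation}\label{eq:inv}
\|\hat\Psi-GX\|=O(K\theta/\sqrt n),\qquad\max_j\|\hat\Psi_j-X_j\|=O(K\theta/\sqrt n),
\end{equation}
where the subscript denotes a row. Before any tuner is added, the same lemma with \eqref{eq:res} and \eqref{eq:guess} bounds the gap $\lambda_k-\lambda_{k+1}$ by $g_0=O_*(k\Lambda/n)$.

\paragraph{One step.}
Suppose that the current gap is $g\ge8s^2/n$, and let $v=\spl(\hat\Psi^\top\hat H\hat\Psi)$, so that $\|v\|=g$. Consider these four choices:
\[
\begin{array}{c|c|c|c}
u&\spl(uu^\top)&\text{classes}&\kappa\\\hline
(1,0)&(1,0)&(+,+),\ (+,-)&4\\
(0,1)&(-1,0)&(+,+),\ (-,+)&4\\
(1,1)/\sqrt2&(0,1)&(+,+)&2\\
(1,-1)/\sqrt2&(0,-1)&(+,-)&2
\end{array}
\]
Pick one with $\langle v,\spl(uu^\top)\rangle\le-g/\sqrt2$, and put $\tau=\sqrt{gn/(2\kappa)}\ge s$.

If $\tau<1$, let $t=s$, and let $w$ rate the light item of each listed class. Otherwise let $t=\min(\lfloor\tau\rfloor,\lfloor n/6\rfloor)$, and let $w$ rate $t$ non-light items of each listed class; these exist by (C1). In both cases $X^\top w=t\sqrt{\kappa/n}\,u$ and $|w|\le2t/s$. Add $\ell=\lfloor\tau^2/t^2\rfloor\ge1$ copies of $w$. Then
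\[
\ell X^\top ww^\top X=a\,uu^\top\quad\text{with }g/4\le a\le g/2,
\]
and consequently
\[
\|v+a\spl(uu^\top)\|^2\le g^2+a^2-\sqrt2\,ag\le(0.85g)^2 .
\]

This step adds load $O_*(\tau^{3/2}+\tau^2/\sqrt n)$. Assume inductively that every earlier step multiplied the gap by at most $0.9$. Since $g_0n=O_*(k\Lambda)$, the total load including this step is
\[
O_*\big((k\Lambda)^{3/4}+k\Lambda/\sqrt n\big)=o(\Lambda),
\]
where we used $k\le n^{1/4}$ and $\Lambda\ge n$. So the invariant holds both before and after the step.

By \eqref{eq:inv}, $\|\hat\Psi^\top w-X^\top w\|=O(K\theta/s)\|X^\top w\|$. Apply Lemma~\ref{lem:two} to $\hat H+\ell ww^\top$, taking the old frame $\hat\Psi$ as the approximate frame and $S=\hat\Psi^\top\hat H\hat\Psi$. Here $\rho^2/\Lambda=(\ell|w|/\Lambda)\cdot\ell\|\hat\Psi^\top w\|^2=o(g)$. The new gap is therefore at most $(0.85+O(K\theta/s)+o(1))g\le0.9g$ for small $\theta$. This completes the induction. We recompute the frame of \eqref{eq:inv} from $Q$ at each step, so errors do not accumulate.

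\paragraph{Termination.}
The gap falls below $8s^2/n$ after $O_*(\log(k\Lambda))=O_*(\log(nb))$ steps. Each step uses one distinct row, with multiplicity $\ell=O_*(1+g/n)$. The total number of tuners is $O_*(\log(nb)+g_0/n)=O_*(b+\log n)$.\qed

\subsection{Proof of Corollary~\ref{cor:rows}}\label{app:rows}

Constants here may depend on $\gamma$. Put $p=d/n$ and $q=n^{-\gamma}$, so that $mp^2\le q$ and $np^2\le q$. We have $\E\|T^\top T\|_F^2=O(n^2q+nd^2)=o(n^2)$, so $B=1$ is valid with probability $1-o(1)$.

View rows as sets of items, and join two items if some row contains both. The profile determines this graph. Let $t=\lceil3/\gamma\rceil$, and fix an integer $h>1+2t/\gamma$. The following hold with probability $1-o(1)$.

\begin{enumerate}
\item \emph{Every row has between $\gamma d/2$ and $2d$ items.} This is the Chernoff bound.
\item \emph{Any two rows share fewer than $t$ items.} The failure probability is at most $m^2(np^2)^t=o(1)$.
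\item \emph{An item outside a row has $O(1+d\sqrt q)=o(d)$ neighbours in that row.} Condition on a row of size at most $2d$. The number of other rows that meet it and contain the item is a sum of independent indicators with mean at most $2dq$. It reaches $R=\lceil2ed\sqrt q+6/\gamma\rceil$ with probability at most $(2edq/R)^R\le n^{-3}$. Take a union bound and apply item 2.
\item \emph{Every clique on $h$ items has $t+1$ items in one row.} Otherwise its edges are covered by at most $\binom h2$ sets $C_i$, lying in distinct rows, with $2\le|C_i|\le t$. This forces $\sum|C_i|\ge h(h-1)/t$. There are $O(n^h)$ such configurations. Each occurs with probability at most $\prod mp^{|C_i|}\le q^{h(h-1)/(2t)}=o(n^{-h})$.
\end{enumerate}

Let $\mathcal K$ be a clique with at least $\gamma d/2$ items. By item 4 and double counting, $\Omega(|\mathcal K|^{t+1})$ of its $(t+1)$-subsets lie within a row. By item 2, their number is at most $|\mathcal K|^t\max_i|\mathcal K\cap T_i|$. So some row contains $\Omega(d)$ items of $\mathcal K$, and by item 3 it contains all of $\mathcal K$. The rows are therefore distinct, and they are exactly the maximal cliques with at least $\gamma d/2$ items.

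They can be listed in polynomial time. Take a random subset of a row, of large constant size $h'$. By item 3, a given outside item is adjacent to all of it with probability $0$ if $d\sqrt q\le1$, and at most $O(\sqrt q)^{h'}<1/n$ otherwise. So each row is some $h'$-set together with its common neighbours, and we enumerate all $h'$-sets.

Finally, let $\F$ be the set of profiles in $\Ball$ of binary $m\times n$ matrices with at most $2md$ ones. Then $\log|\F|=O(md\log n)$, and Theorem~\ref{thm:main} applies.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Constants here may depend on $k$. We choose a large $K$ and then a small $\theta$ afresh. Let $b$ be the least multiple of $4$ with $b\ge B/\theta$. The \emph{candidates} are the profiles of databases with at most $B$ ones per column. Their entries are at most $B$ in absolute value.

\paragraph{One trial.}
Draw $x,x',f$. Submit the fillers, $2b$ pairs of $x$, $b/4$ pairs of $x'$, and the complements of the four classes. For each $i<k$, also submit the row $r_i$ that rates everything except a fixed half of $I_i$. Let $r_k$ be the complement of the class $(+,+)$. Query each of $r_1,\dots,r_k$ once.

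Call the intersection of a block and a class a \emph{cell}. Skip the trial unless each cell contains a $1/4\pm n^{-1/4}$ fraction of its block and $|x^\top r_i|\le n^{3/4}$ for all $i<k$. By Chebyshev's inequality, the trial is skipped with probability $o(1)$.

The four complements contribute $(9\one\one^\top+xx^\top+x'x'^\top+ff^\top)/4$ to $Y^\top Y$. Redefine $\Lambda=(b+\frac14)n$ and put $\Lambda'=(\frac b8+\frac14)n$. Then
\[
H=M+Y^\top Y=H_1+E_M,\qquad H_1=F+\frac\Lambda nxx^\top+\frac{\Lambda'}nx'x'^\top,\qquad E_M=M+\frac14ff^\top+\sum_{i<k}r_ir_i^\top .
\]
Here $F$ collects the fillers and the multiples of $\one\one^\top$, and its nonzero eigenvalues again lie in $[2\Lambda,6\Lambda]$. The entries of $E_M$ are $O(\theta b)$. Hence the stored matrix has $\sigma_k^2=(1+O(\theta))\Lambda$ and $\sigma_{k+1}^2=(\frac18+O(\theta))\Lambda$, which gives the claimed gap.

\paragraph{The predicted rows are positive.}
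By Davis--Kahan, $\Pi=P_0+xx^\top/n+O(\theta)$. So $\|\Pi r_i-z_i\|=O(\theta\sqrt n)$, where $z_i=\one-\frac12\one_{I_i}$ for $i<k$ and $z_k=\frac34\one-\frac14x$. Write $\Pi r_i=Hw$ with $\|w\|=O(\sqrt n/\Lambda)$. Every entry of $E_Mw$ is $O(\theta)$. The vector $H_1w-z_i$ has norm $O(\theta\sqrt n)$ and is constant on cells of size $\Omega(n)$, so its entries are $O(\theta)$ too. Thus all entries of $\Pi r_i$ are at least $1/3$.

The matrix with columns $z_i/\sqrt n$ has least singular value $\Omega(1)$. So every unit vector in the range of $\Pi$ is a combination of the vectors $\Pi r_i/\|\Pi r_i\|$ with coefficients $O(1)$.

\paragraph{Separating two candidates.}
Fix a candidate $M'\ne M$. Put $D=M-M'$, and define $H'$ and $\Pi'$ from $M'$. Let $G=\Lambda(\Lambda I-F)^{-1}$ and $G'=\Lambda'(\Lambda'I-F)^{-1}$. Each of $x,x'$ is independent of $f$. So with probability $1-O(K^{-2})$,
\[
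\|P_0x\|,\|P_0x'\|\le K,\qquad\|E_MGx\|,\|E_{M'}G'x'\|\le K\theta\Lambda,\qquad\|DGx\|,\|DG'x'\|\le K\|D\|_F .
\]
On this event, the computation behind \eqref{eq:res} shows that $\|(H-\Lambda I)Gx\|$ and $\|(H'-\Lambda'I)G'x'\|$ are $O(K\theta\Lambda)$. Also $\|Gx\|^2$ and $\|G'x'\|^2$ equal $n+O(K^2)$. All eigenvalues of $H$ but the $k$-th are at distance $\Omega(\Lambda)$ from $\Lambda$. All eigenvalues of $H'$ but the $(k+1)$-st are at distance $\Omega(\Lambda)$ from $\Lambda'$. The corresponding unit eigenvectors $\psi$ and $\psi'$, suitably signed, are therefore within $O(K\theta/\sqrt n)$ of $Gx/\sqrt n$ and $G'x'/\sqrt n$. It follows that
\[
n\big(\lambda_k(H)-\lambda_{k+1}(H')\big)\psi^\top\psi'=n\,\psi^\top D\psi'=x^\top GDG'x'+O(K^2\theta\|D\|_F).
\]

We have $\|GDG'\|_F=\Omega(\|D\|_F)$ and $|\tr GDG'|=|\langle D,G'G-I\rangle|=O(\|D\|_F)$. By Lemma~\ref{lem:mom} and the Paley--Zygmund inequality, $|x^\top GDG'x'|=\Omega(\|D\|_F)$ with constant probability. After choosing $K$ and $\theta$, we get $|\psi^\top\psi'|=\Omega(\|D\|_F/(n\Lambda))$ with constant probability.

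Now $\psi$ is a bounded combination of the vectors $\Pi r_i/\|\Pi r_i\|$, while $\psi'$ is orthogonal to every $\Pi'r_i$. So for some $i$, the normalized vectors $\Pi r_i$ and $\Pi'r_i$ differ by $\Omega(\|D\|_F/(n\Lambda))$. Both are positive. Hence the laws of one trial under $M$ and $M'$, including the adversary's coins, have affinity at most $1-\Omega(\|D\|_F^2/(n\Lambda)^2)$.

\paragraph{Maximum likelihood.}
Run $L'$ independent trials, where $L'$ is a large constant times $n^2\Lambda^2\log n=O(B^2n^4\log n)$. Output a candidate of maximum likelihood. By Markov's inequality for the square root of the likelihood ratio, $M'$ is at least as likely as $M$ with probability at most the $L'$-th power of the affinity. This is at most $n^{-16\|D\|_F^2}$. By \eqref{eq:lat}, the sum over all $M'\ne M$ is at most
\[
\sum_{\Gamma\in\mathbb Z^{n\times n}\setminus\{0\}}n^{-4\|\Gamma\|_F^2}\le(1+3n^{-4})^{n^2}-1=o(1).
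\]
This proves the theorem.\qed

\end{document}
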